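\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks[2]

\def\R{{\mathbb{R}}}
\def\F{{\mathbb{F}}}
\def\T{{\rm T}}
\def\vol{{\rm vol}}
\def\one{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Frequency of Near-Abnormality of Pontryagin's Maximum Principle
in Linear Time-Invariant Steering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a steering problem with linear dynamics, Pontryagin's maximum principle
is normal at every interior point of the reachable set, yet the multiplier
of the cost can be arbitrarily small there. Call a target
``$\epsilon$-abnormal'' when that multiplier can be at most $\epsilon$ times
the norm of the terminal costate. This paper asks how much volume such
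targets occupy. For linear time-invariant (LTI) dynamics of order $n\geq2$,
control values in a polytope, and a Lipschitz cost integrand, the volume is
$O(\epsilon^2\log^{n-2}(1/\epsilon))$, whatever the eigenvalues of the state
matrix $A$. One exceptional set serves all integrands with a given Lipschitz
constant, and the bound is attained for every $n$.
Finer results are then obtained for controllable systems with a scalar
control in $[-1,1]$. When the integrand is a linear function of the state
plus a convex Lipschitz function of the control, the costate at a uniformly
distributed target has an explicit distribution. If the convex function is
not affine, the volume has exact order $\epsilon^2\log^\kappa(1/\epsilon)$,
where, for a given horizon, the integer $\kappa$ depends only on $A$.
For $n\geq3$, $\kappa=0$ if and only if no switching function changes sign
$n$ times within the horizon (or within one period, when $e^{tA}$ is periodic
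up to a scalar factor and the period is shorter than the horizon).
\end{abstract}

\begin{keywords}
optimal control, Pontryagin's maximum principle (PMP), normality,
reachable sets, sampled controllability
\end{keywords}

\section{Introduction}

Work on normality of Pontryagin's maximum principle (PMP) usually seeks
conditions under which the multiplier $p_0$ of the cost is nonzero; see,
e.g., \cite{BF,FT}. Tits, Absil, and Tits~\cite{TAT} recently took up that
question for Lagrange steering problems without state constraints. For LTI
dynamics and a scalar control, they obtain normality at interior targets from
convexity of the ``lower-boundary'' function, i.e., of the optimal cost as a
function of the target. At boundary targets they obtain it when the cost is
linear and the eigenvalues are real. They also point out that it can fail for
a minimum-energy cost or for non-real eigenvalues.

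These failures occur on a set of targets of volume zero, but their effect is
felt nearby, where $p_0$ is small compared with the costate and the optimal
cost is very sensitive to the target. We therefore ask a quantitative
question: {\em what is the volume $\mu(\epsilon)$ of the set of targets at
which the PMP holds with $p_0\leq\epsilon\|p(1)\|$?}

We know of no earlier study of this quantity. The closest results concern the
minimum-time problem. Colombo and Nguyen~\cite{CN} quantify the strict
convexity of reachable sets, and Colombo, Nguyen, and Nguyen~\cite{CNN} prove
that the set where the minimum time is not Lipschitz is rectifiable. Both
papers use the fact that, for a controllable single-input system of order $n$,
the zeros of a switching function have multiplicity at most $n-1$. For our
question, that fact confines the targets to a boundary layer of thickness
$O(\epsilon^{n/(n-1)})$, with an exponent that tends to $1$ as $n$ grows. We
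show that the correct exponent is $2$ in every dimension, and we determine the
worst-case logarithmic factor.

After recalling the necessary background (section~\ref{sec:background}), we
study matrices with columns $e^{t_kA}v_k$ (section~\ref{sec:sampling}).
Absil, Cojuhari, Fiodorov, and Tits~\cite{ACFT} characterize, when the $v_k$
are all equal, the case in which such matrices are invertible for all distinct
times. Theorem~\ref{thm:sampling} bounds, for arbitrary $A$ and $v_k$, the
volume of the set of times at which they are invertible but nearly singular.

Section~\ref{sec:steering} treats three nested classes of steering problems.
For polytopic control sets and Lipschitz integrands
(section~\ref{sec:lipschitz}), we prove that
$\mu(\epsilon)=O(\epsilon^2\log^{n-2}(1/\epsilon))$
(Theorem~\ref{thm:upper}). We next consider scalar controls and integrands
$a_0^\T x+h(u)$ with $h$ convex and Lipschitz (section~\ref{sec:convex}), and
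find the exact distribution of the costate (Theorem~\ref{thm:law}). When $h$
is not affine, $\mu(\epsilon)$ has exact order
$\epsilon^2\log^\kappa(1/\epsilon)$ (Theorem~\ref{thm:order}). We characterize
the systems with $\kappa=0$ (Theorem~\ref{thm:zero}) and construct, for every
$n$, one with $\kappa=n-2$ (Theorem~\ref{thm:sharp}). Finally
(section~\ref{sec:linear}), we apply Theorem~\ref{thm:law} to the linear costs
of~\cite{TAT}.

\smallskip
{\bf Notation.} ${\rm J}G$ is the Jacobian of $G$, $\vol$ is Lebesgue outer
measure, $\one\{\cdot\}$ is an indicator, and $y^a:=\prod_l y_l^{a_l}$. For a
matrix $X$ with singular values $\sigma_1\geq\cdots\geq\sigma_n$, we write
\[
\sigma(X):=\sigma_n,\qquad w(X):=\sigma_1\cdots\sigma_{n-1},
\]
so that $|\det X|=w(X)\sigma(X)$. The letters $c$ and $C$ denote positive
constants, independent of $\epsilon$, that may change from line to line, and
$F\asymp G$ means $cG\leq F\leq CG$. Estimates in $\epsilon$ are for small
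$\epsilon>0$.

\section{Background}
\label{sec:background}

Let $n\geq2$, let $(A,B)\in\R^{n\times n}\times\R^{n\times m}$ be
controllable, and let $U\subset\R^m$ be a compact convex polytope with
nonempty interior. With $\mathcal U$ the set of measurable functions
$u:[0,1]\to U$, consider the problem
\begin{equation}
\label{eq:problem}
\begin{aligned}
\min_{u\in\mathcal U}\ &\int_0^1 f_0(t,x(t),u(t))\,dt\\
\text{s.t.}\ &\dot x=Ax+Bu,\quad x(0)=0,\quad x(1)=\xi .
\end{aligned}
\end{equation}
Other horizons and initial states reduce to these by scaling and translation.
The terminal state produced by $u$ is
\[
x(1;u)=\int_0^1e^{(1-t)A}Bu(t)\,dt,
\]
and the target $\xi$ ranges over the convex body
$K:=\{x(1;u):u\in\mathcal U\}$. We assume that $f_0$ and $\nabla_xf_0$ are
continuous. We say that $f_0$ is {\em $L$-Lipschitz} if, at every point
$(t,x)$ of a trajectory and for all $\upsilon,\upsilon'\in U$,
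\[
\begin{gathered}
\|\nabla_xf_0(t,x,\upsilon)\|\leq L,\\
|f_0(t,x,\upsilon)-f_0(t,x,\upsilon')|\leq L\|\upsilon-\upsilon'\|.
\end{gathered}
\]

A {\em multiplier} for $u\in\mathcal U$, with trajectory $x$, is a nonzero
pair $(p_0,p)$, with $p_0\geq0$ constant and $p$ absolutely continuous, such
that, for a.e.~$t$,
\begin{gather}
\dot p(t)=-A^\T p(t)+p_0\nabla_xf_0(t,x(t),u(t)),\label{eq:adjoint}\\
u(t)\in\mathop{\rm argmax}_{\upsilon\in U}
\bigl\{p(t)^\T B\upsilon-p_0f_0(t,x(t),\upsilon)\bigr\}.\label{eq:max}
\end{gather}

\begin{fact}[PMP; e.g., {\cite[Chapter 6]{Vinter}}]
\label{fact:PMP}
Every optimal control for~(\ref{eq:problem}) has a multiplier.
\end{fact}

\noindent
If $p_0=0$, then $p(1)$ is an outward normal to $K$ at $x(1;u)$. Hence
$p_0>0$ at interior targets.

\begin{definition}
A target $\xi\in K$ is {\em $\epsilon$-abnormal} if some $u\in\mathcal U$ with
$x(1;u)=\xi$ has a multiplier with $p_0\leq\epsilon\|p(1)\|$. The volume of the
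set of such targets is denoted by $\mu(\epsilon)$.
\end{definition}

We use two further classical results. The first is the formula for the volume
of a zonoid.

\begin{fact}[e.g., {\cite[section 5.3]{Schneider}}]
\label{fact:zonoid}
Let $S$ be a finite measure space and let $\zeta:S\to\R^n$ be bounded and
measurable. The set of all integrals $\int_S\lambda\zeta$, with
$\lambda:S\to[-1,1]$ measurable, has volume
\[
\frac{2^n}{n!}\int_{S^n}\bigl|\det[\zeta(s_1)\ \cdots\ \zeta(s_n)]\bigr|\,ds .
\]
\end{fact}

\noindent
The second is Hironaka's resolution of singularities. The form below follows
from~\cite[Theorems 2.3 and 2.8]{Watanabe} by compactness. Its use for
estimating volumes of sublevel sets is standard~\cite{Watanabe}.

\begin{fact}
\label{fact:resolution}
Let $Q\subset\R^d$ be compact, and let finitely many real-analytic functions
$F_i\not\equiv0$ on $\R^d$ be given. There are finitely many analytic maps
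$\psi$ (``charts''), from a neighborhood of $[-1,1]^d$ to $\R^d$, such that
\begin{itemize}
\item[(i)] the sets $\psi([-1,1]^d)$ cover $Q$;
\item[(ii)] each $\psi$ is injective on $\{y:y_1\cdots y_d\neq0\}$;
\item[(iii)] each of $F_i\circ\psi$ and $\det{\rm J}\psi$ is a monomial in $y$
times an analytic function without zeros (a ``unit'').
\end{itemize}
\end{fact}

\noindent
Finally, for $k\geq1$ and $0<\epsilon\leq1$, induction on $k$ gives
\begin{equation}
\label{eq:product}
\vol\{z\in(0,1)^k:z_1\cdots z_k\leq\epsilon\}
=\epsilon\sum_{j<k}\frac{\log^j(1/\epsilon)}{j!}.
\end{equation}

\section{Conditioning of Sampled Controllability Matrices}
\label{sec:sampling}

In this section, $d:=n-1\geq1$, and $A\in\R^{n\times n}$ and
$v_0,\ldots,v_d\in\R^n$ are arbitrary. Let
\[
X(t_0,\ldots,t_d):=[\zeta_0\ \cdots\ \zeta_d],\qquad \zeta_k:=e^{t_kA}v_k .
\]

\begin{theorem}
\label{thm:sampling}
If $\det X\not\equiv0$, then, for every bounded $Q\subset\R^n$,
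\[
\vol\{t\in Q:\sigma(X(t))\leq\epsilon\}\leq C\epsilon\log^{n-2}(1/\epsilon).
\]
\end{theorem}

The idea is to bound the rows of $X^{-1}$ by Jacobian determinants of
logarithms of analytic functions. After resolution of singularities, such
determinants have only simple poles.

Set $t_0=0$, write $t=(t_1,\ldots,t_d)$, and define the meromorphic function
$\gamma(t)$ by
\begin{equation}
\label{eq:gamma}
\gamma^\T\zeta_0=1,\qquad\gamma^\T\zeta_k=0\quad(1\leq k\leq d).
\end{equation}
Let $g_{kj}:=\gamma^\T A^j\zeta_k$, and let $\mathcal G$ be the set of those
$g_{kj}$, $0\leq k,j\leq d$, that are not identically zero. Let $\Omega(t)$ be
the matrix, with $d$ columns, whose rows are those of $I_d$ and the
logarithmic derivatives ${\rm J}g/g$, $g\in\mathcal G$.

\begin{lemma}
\label{lem:arc}
Let $s\mapsto t(s)\in\R^d$ be analytic near $s=0$. Suppose that neither
$\det X$ nor any member of $\mathcal G$ vanishes identically along this arc.
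Then the order of the pole of $\gamma(t(s))$ at $s=0$ is at most that of some
$d\times d$ minor of $\Omega(t(s))$.
\end{lemma}

\begin{proof}
We evaluate all functions along the arc and regard them as elements of the
field $\F$ of real Puiseux series in $s$. In this proof only, $|x|:=e^{-a}$
when $x\in\F$ has leading exponent $a$, $|0|:=0$, and the norm of a vector or
a polynomial is the largest absolute value of its coefficients. Thus
$|x+y|\leq\max\{|x|,|y|\}$, with equality when $|x|\neq|y|$. We must find a
minor of absolute value at least $\|\gamma\|$.

Real matrices do not increase norms. By the Cayley--Hamilton theorem, each of
$A^j$ and $e^{\pm t_kA}$ is a combination of $I,A,\ldots,A^d$ with
coefficients of absolute value at most $1$. We proceed in five steps.

\smallskip\noindent
{\em Step 1: seminorms.}
For $\dot t\in\F^d$, differentiation of~(\ref{eq:gamma}) shows that
$\dot\gamma:=({\rm J}\gamma)\dot t$ is the unique solution of
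\begin{equation}
\label{eq:dgamma}
\dot\gamma^\T\zeta_0=0,\qquad
\dot\gamma^\T\zeta_k=-\dot t_kg_{k1}\quad(1\leq k\leq d).
\end{equation}
Call $k\geq1$ {\em idle} if $g_{k1}\equiv0$. In that case $\gamma$ does not
depend on $t_k$, and differentiating $\gamma^\T\zeta_k=0$ repeatedly in $t_k$
gives $g_{kj}\equiv0$ for all $j$.

For $\eta\in\F^n$ and real $r\in(0,1]$, define
\[
\|\eta\|_{k,r}:=\max_{j\geq0}r^j|\eta^\T A^j\zeta_k|,\qquad
G_k(r):=\|\gamma\|_{k,r}.
\]
The maximum is attained at some $j\leq d$, and $\|\eta\|_{k,r}\leq\|\eta\|$.

Let $k$ be non-idle (possibly $k=0$). For all but finitely many $r\in(0,1)$,
the maximum defining $G_k(r)$ is attained at a single index $j_k(r)$, and then
$d\log G_k/d\log r=j_k(r)$. We have $G_0(0):=G_0(0+)=1$. If $k\geq1$, then
$g_{k0}=0$. Hence $j_k\geq1$, $G_k$ increases strictly from $0$, and
\begin{equation}
\label{eq:shift}
\|A^\T\gamma\|_{k,r}=G_k(r)/r .
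\end{equation}

If $\delta\in\F$, $|\delta|=r$, and $P$ is a polynomial over $\F$, then
\begin{equation}
\label{eq:poly1}
\|P(\delta A^\T)\eta\|_{k,r}\leq\|P\|\,\|\eta\|_{k,r}.
\end{equation}
Moreover, when $j_k(r)$ is defined and $\deg P\leq j_k(r)$,
\begin{equation}
\label{eq:poly2}
\|P(\delta A^\T)\gamma\|_{k,r}=\|P\|\,G_k(r).
\end{equation}
To see this, write $P(z)=\sum_lP^{(l)}z^l$, pick $i$ with $|P^{(i)}|=\|P\|$,
and let $j:=j_k(r)-i$. If $P\neq0$, then in the sum
$\sum_lP^{(l)}\delta^{l+j}g_{k,l+j}$ the term $l=i$ has absolute value
$\|P\|G_k(r)$, and all other terms are strictly smaller.

\smallskip\noindent
{\em Step 2: a chain of invariant subspaces.}
Let $W\subseteq\R^n$ be the smallest $A$-invariant subspace that contains the
$v_k$ with $k$ in a given index set, and let $\Pi$ be the orthogonal projector
onto $W$. Then $\|\Pi\gamma\|$ is the largest of the corresponding $G_k(1)$.
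Indeed, $G_k(1)=\max_j|\gamma^\T A^jv_k|$, and $\Pi\gamma$ and the list of
these $\gamma^\T A^jv_k$ are real linear functions of each other.

Set $k_0:=0$, $r_0:=0$, and $\gamma^0:=\gamma$, and let $W_0$ be generated in
this way by $v_0$ and the $v_k$ with $k$ idle. Given $W_a$, with projector
$\Pi_a$, let $e_a:=\|\Pi_a\gamma\|$. In particular, $e_0=G_0(1)\geq1$.

If $W_a\neq\R^n$, then some $v_k$ lies outside $W_a$, because
$\det X\not\equiv0$. For each such $k$, the equation
\[
G_k(r)=\min\{e_a,G_k(1)\}
\]
has a unique solution $r\in(0,1]$. Let $r_{a+1}$ be the largest of these
solutions and $k_{a+1}$ a corresponding index. Set
$\gamma^{a+1}:=\gamma-\Pi_a\gamma$, and let $W_{a+1}$ be generated by $W_a$ and
$v_{k_{a+1}}$. Then
\[
e_{a+1}/e_a=G_{k_{a+1}}(1)/G_{k_{a+1}}(r_{a+1}).
\]
The construction stops when $W_a=\R^n$, and there $e_a=\|\gamma\|$.
Multiplying the ratios gives
\begin{equation}
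\label{eq:count}
\log\|\gamma\|=\int_0^1N(r)\frac{dr}{r},\quad
N(r):=\sum_{a:\,r_a<r}j_{k_a}(r).
\end{equation}
For $a\geq1$ and $r_a<r<1$, we also have
\begin{equation}
\label{eq:triangular}
\begin{aligned}
\|\gamma^a\|_{k,r}&=0&&\text{if }v_k\in W_{a-1},\\
\|\gamma^a-\gamma\|_{k,r}&\leq e_{a-1}<G_k(r)&&\text{if }v_k\notin W_{a-1},
\end{aligned}
\end{equation}
where the strict inequality follows from the maximality of $r_a$.

\smallskip\noindent
{\em Step 3: test directions.}
Fix $\delta\in\F$ such that $r:=|\delta|\in(0,1)$ and $j_k(r)$ is defined for
all non-idle $k$. Consider the families $(P_a)_{r_a<r}$ of polynomials over
$\F$ such that
\begin{itemize}
\item $\deg P_a\leq j_{k_a}(r)$;
\item $P_0$ has no constant term;
\item for $a\geq1$, $P_a$ has no linear term.
\end{itemize}
They form a vector space of dimension $N(r)$. To such a family associate
\[
\eta:=\sum_aP_a(\delta A^\T)\gamma^a,\qquad\lambda:=\eta^\T\zeta_0 ,
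\]
and the vector $\dot t\in\F^d$ with $\dot t_k:=-\eta^\T\zeta_k/g_{k1}$ for
non-idle $k$ and $\dot t_k:=0$ for idle $k$. Also set $\dot t_0:=0$. Note that
$\dot t$ depends linearly on $(P_a)$.

Suppose that $\max_a\|P_a\|=1$. By~(\ref{eq:poly1}) and~(\ref{eq:triangular}),
\begin{equation}
\label{eq:eta}
\|\eta\|_{k,r}\leq G_k(r)\qquad(0\leq k\leq d).
\end{equation}
In particular $\eta^\T\zeta_k=0$ for idle $k$, so~(\ref{eq:dgamma}) gives
$\dot\gamma=\eta-\lambda\gamma$. The derivative of $g_{kj}$ in the direction
$\dot t$ is therefore $(\eta-\lambda\gamma+\dot t_kA^\T\gamma)^\T A^j\zeta_k$.
With $M:=\|\Omega\dot t\|$, its absolute value is at most $M|g_{kj}|$ for
$j\leq d$. Hence
\begin{equation}
\label{eq:M}
\|\eta-\lambda\gamma+\dot t_kA^\T\gamma\|_{k,r}\leq MG_k(r)
\quad(0\leq k\leq d).
\end{equation}

\smallskip\noindent
{\em Step 4: $\Omega$ expands the test directions by a factor $1/r$.}
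We first show that $M\geq1$. Suppose that $M<1$. By~(\ref{eq:triangular}),
only the term $a=0$ of $\eta$ contributes to~(\ref{eq:M}) for $k=0$.
So~(\ref{eq:poly2}) gives $\|P_0-\lambda\|<1$, i.e., $\|P_0\|<1$ and
$|\lambda|<1$.

Let $a\geq1$ be the first index with $\|P_a\|=1$, and take $k=k_a$
in~(\ref{eq:M}). The later terms of $\eta$ have seminorm zero. The earlier
terms, as well as $\lambda\gamma$ and $P_a(\delta A^\T)(\gamma^a-\gamma)$, have
seminorm less than $G_k(r)$. Thus the polynomial
$R(z):=P_a(z)+(\dot t_k/\delta)z$ satisfies
\[
\|R(\delta A^\T)\gamma\|_{k,r}<G_k(r).
\]
But $\deg R\leq j_k(r)$, and $\|R\|\geq1$ because $P_a$ has no linear term.
This contradicts~(\ref{eq:poly2}).

So $M\geq1$, and in particular the map $(P_a)\mapsto\dot t$ is injective.
Now~(\ref{eq:eta}) and~(\ref{eq:M}) with $k=0$ give $|\lambda|\leq M$. With
$k\geq1$ non-idle, they give $|\dot t_k|\leq rM$, in view of~(\ref{eq:shift}).
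Hence $\|\Omega\dot t\|\geq\|\dot t\|/r$ on a subspace of $\F^d$ of dimension
$N(r)$.

\smallskip\noindent
{\em Step 5: conclusion.}
Gaussian elimination with complete pivoting diagonalizes $\Omega$ by row and
column operations that preserve norms and the largest absolute value of a
$d\times d$ minor. Let $\omega_1,\ldots,\omega_d$ be the absolute values of
the diagonal entries. Since $\Omega$ contains $I_d$, they are all at least
$1$. By Step~4, at least $N(r)$ of them are at least $1/r$. This holds for a
dense set of $r\in(0,1)$, and $N$ is piecewise constant.
From~(\ref{eq:count}),
\[
\log\prod_i\omega_i=\int_0^1\#\{i:\omega_i\geq1/r\}\frac{dr}{r}
\geq\log\|\gamma\|,
\]
which proves the lemma.
\end{proof}

\smallskip\noindent
{\em Proof of Theorem~\ref{thm:sampling}:}
If $0<\sigma(X)\leq\epsilon$, then some row of $X^{-1}$ has norm at least
$c/\epsilon$. By relabeling, it suffices to treat row $0$, which equals
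$\gamma(t_1-t_0,\ldots,t_d-t_0)^\T e^{-t_0A}$. So it suffices to bound the
volume of $\{|\gamma_i|\geq c/\epsilon\}$ within a compact subset of $\R^d$,
for each component $\gamma_i\not\equiv0$.

Apply Fact~\ref{fact:resolution} to $\det X$, $\gamma_i\det X$, and the
functions $g\det X$, $g\in\mathcal G$. In a chart, up to units,
$\det{\rm J}\psi=y^\beta$ and $\gamma_i\circ\psi=y^{-a}$ with
$a\in\mathbb Z^d$. Each $g\circ\psi$ is likewise a unit times a product of
integer powers of the $y_l$. So column $l$ of $(\Omega\circ\psi){\rm J}\psi$
becomes analytic when multiplied by $y_l$, and every $d\times d$ minor of
$\Omega\circ\psi$ becomes analytic when multiplied by
$\prod_ly_l^{\beta_l+1}$.

Apply Lemma~\ref{lem:arc} to the image under $\psi$ of the arc on which
$y_l=s$ and all other coordinates equal $1/2$. It gives $a_l\leq\beta_l+1$.
The chart thus contributes at most
\[
C\int_{[-1,1]^d}|y^\beta|\,
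\one\Bigl\{\prod_l|y_l|^{\beta_l+1}\leq C\epsilon\Bigr\}\,dy .
\]
By the substitution $z_l=|y_l|^{\beta_l+1}$ and~(\ref{eq:product}), this is
$O(\epsilon\log^{d-1}(1/\epsilon))$.\hfill$\blacksquare$

\section{The Lagrange Steering Problem}
\label{sec:steering}

We return to problem~(\ref{eq:problem}). The three subsections below deal with
increasingly restricted classes of problems.

\subsection{Polytopic Control Set, Lipschitz Cost Integrand}
\label{sec:lipschitz}

\begin{theorem}
\label{thm:upper}
There are sets $E_\epsilon\subset\R^n$ and a constant $C$, depending only on
$(A,B,U)$, such that
\[
\vol(E_\epsilon)\leq C\epsilon^2\log^{n-2}(1/\epsilon)
\]
and such that, for every $L>0$ and every $L$-Lipschitz integrand, all
$\epsilon$-abnormal targets lie in $E_{L\epsilon}$. In particular,
$\mu(\epsilon)=O(\epsilon^2\log^{n-2}(1/\epsilon))$.
\end{theorem}

\begin{proof}
Dividing $f_0$ by $L$ and multiplying $p_0$ by $L$, we may assume that $L=1$.
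Let $\upsilon^1,\upsilon^2,\ldots$ be the vertices of $U$, and let $V$ be the
finite set of vectors $B(\upsilon^i-\upsilon^j)$. Let $\mathcal N$ be a maximal
$\epsilon$-separated subset of the unit sphere. For $\eta\in\mathcal N$, let
$u_\eta(t)$ be the first vertex that maximizes $\eta^\T e^{(1-t)A}B\upsilon$,
and let
\[
S_\eta:=\{(t,v)\in[0,1]\times V:|\eta^\T e^{(1-t)A}v|\leq C_1\epsilon\},
\]
with $C_1$ to be chosen. Equip $S_\eta$ with the product of Lebesgue and
counting measure, and let $Z_\eta$ be the set in Fact~\ref{fact:zonoid} for
$\zeta(t,v):=e^{(1-t)A}v$. Define
\[
E_\epsilon:=\bigcup_{\eta\in\mathcal N}\bigl(x(1;u_\eta)+Z_\eta\bigr).
\]

Suppose that $u$ has a multiplier with $p_0\leq\epsilon\|p(1)\|$. Then
$p(1)\neq0$, and we may assume that $\|p(1)\|=1$. Pick $\eta\in\mathcal N$
within $\epsilon$ of $p(1)$. By~(\ref{eq:adjoint}),
$\|p(t)-e^{(1-t)A^\T}\eta\|\leq C\epsilon$. So~(\ref{eq:max}) gives, for
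a.e.~$t$ and all $\upsilon\in U$,
\[
\eta^\T e^{(1-t)A}B(\upsilon-u(t))\leq C\epsilon\|\upsilon-u(t)\|.
\]
Using a triangulation of $U$, write $u(t)=\sum_i\lambda_i(t)\upsilon^i$ as a
measurable convex combination. When $\lambda_i(t)>0$, take
$\upsilon=u(t)+\lambda_i(t)(u_\eta(t)-\upsilon^i)\in U$ to obtain
\[
0\leq\eta^\T e^{(1-t)A}B(u_\eta(t)-\upsilon^i)\leq C_1\epsilon ,
\]
where $C_1$ depends only on $(A,B,U)$. Since
$u-u_\eta=\sum_i\lambda_i(\upsilon^i-u_\eta)$, it follows that
$x(1;u)\in x(1;u_\eta)+Z_\eta\subseteq E_\epsilon$.

It remains to bound the volume. For $v\in V^n$ and $t\in[0,1]^n$, let $X$ have
columns $e^{(1-t_k)A}v_k$. By Fact~\ref{fact:zonoid},
\[
\vol(E_\epsilon)\leq C\sum_{v\in V^n}\int|\det X|\;
\#\{\eta\in\mathcal N:\|X^\T\eta\|\leq C\epsilon\}\,dt .
\]
Fix an invertible $X$. The count is zero unless $\sigma(X)\leq C\epsilon$. The
open spherical caps of radius $\epsilon/2$ around the counted points are
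disjoint. The cones joining these caps to the origin each have volume at least
$c\epsilon^{n-1}$, and they lie in
\[
\{\eta:\|\eta\|\leq1,\ \|X^\T\eta\|\leq C\epsilon\}.
\]
In the basis of left singular vectors of $X$, this set is seen to have volume
at most $C\epsilon^{n-1}/w(X)$. So the count is at most $C/w(X)$, and the
integrand is at most $C\epsilon\,\one\{0<\sigma(X)\leq C\epsilon\}$. Tuples $v$
with $\det X\equiv0$ contribute nothing, and Theorem~\ref{thm:sampling}
applies to the others.
\end{proof}

\subsection{Scalar Control, Cost Integrand Linear in the State and Convex in
the Control}
\label{sec:convex}

From here on, $B=b\in\R^n$, $U=[-1,1]$, and
\begin{equation}
\label{eq:cost}
f_0(t,x,\upsilon)=a_0^\T x+h(\upsilon),
\end{equation}
with $h$ convex and Lipschitz on $[-1,1]$. This class includes the
minimum-energy and minimum-fuel problems. Let
\[
\varphi(t):=e^{(1-t)A}b,\qquad
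\varphi_0(t):=\int_t^1a_0^\T e^{(s-t)A}b\,ds .
\]
Then $x(1;u)=\int_0^1\varphi u$, and the cost is $\int_0^1(\varphi_0u+h(u))$.
We call $\gamma^\T\varphi$, with $\gamma\in\R^n\setminus\{0\}$, a {\em
switching function}.

By convexity and weak compactness, the optimal cost $\nu(\xi)$ is attained and
$\nu$ is convex and lower semicontinuous on $K$. It is the lower-boundary
function of~\cite{TAT}. If $p_0=1$ and $p(1)=q$, then~(\ref{eq:adjoint}) gives
$b^\T p=q^\T\varphi-\varphi_0$. So~(\ref{eq:max}) says that $u$ maximizes
$q^\T x(1;u)$ minus the cost. Equivalently, $u$ is optimal for its own
terminal state, and $q$ is a subgradient of $\nu$ there. Consequently
\[
\mu(\epsilon)=\vol\{\xi\in K:\|\nabla\nu(\xi)\|\geq1/\epsilon\}.
\]

For $t\in\R^n$, let
\[
\Phi(t):=[\varphi(t_1)\ \cdots\ \varphi(t_n)],\qquad D(t):=\det\Phi(t),
\]
and write $\sigma$ and $w$ for $\sigma(\Phi(t))$ and $w(\Phi(t))$. By
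controllability, $D\not\equiv0$.

The next theorem says that the terminal costate at a uniformly distributed
target can be sampled as follows. Draw $n$ times with density proportional to
$|D|$, draw $n$ uniform control values, and solve the stationarity conditions
at those times. It is a continuous-time counterpart of the tiling of a zonotope
by the optimal bases of a linear program~\cite{DF,GBV}.

\begin{theorem}
\label{thm:law}
For $t\in[0,1]^n$ and $\upsilon\in[-1,1]^n$, let $y(t,\upsilon)$ have
components $\varphi_0(t_k)+h'(\upsilon_k)$. For every Borel function
$\chi\geq0$ on $\R^n$,
\[
\int_K\chi(\nabla\nu)\,d\xi=\frac1{n!}\iint|D(t)|\,
\chi\bigl(\Phi(t)^{-\T}y(t,\upsilon)\bigr)\,d\upsilon\,dt .
\]
\end{theorem}

\begin{proof}
First let $h$ be $C^2$ with $h''>0$ on $[-1,1]$. Let $\theta(y)$ be the
maximizer of $y\upsilon-h(\upsilon)$ over $\upsilon\in[-1,1]$. The function
$\theta$ is Lipschitz. It inverts $h'$ on $[h'(-1),h'(1)]$ and is constant on
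either side of that interval. A vector $q$ is a subgradient of $\nu$ at $\xi$
if and only if
\[
\xi=Y(q):=\int_0^1\varphi\,\theta(q^\T\varphi-\varphi_0)\,dt .
\]
Thus $Y$ is Lipschitz, and a.e.~$\xi\in K$ has the single preimage
$\nabla\nu(\xi)$.

Since $\varphi$ never vanishes, Fubini's theorem shows that, for a.e.~$q$, the
function $q^\T\varphi-\varphi_0$ avoids the values $h'(\pm1)$ at a.e.~time. For
such $q$,
${\rm J}Y(q)=\int_0^1\varphi\varphi^\T\theta'(q^\T\varphi-\varphi_0)\,dt$, and
the integral form of the Cauchy--Binet formula gives
\[
\det{\rm J}Y(q)=\frac1{n!}\int D(t)^2
\prod_k\theta'\bigl(q^\T\varphi(t_k)-\varphi_0(t_k)\bigr)\,dt .
\]
By the area formula, $\int_K\chi(\nabla\nu)\,d\xi=\int\chi\det{\rm J}Y\,dq$.
Exchange the integrals and, for fixed $t$, substitute
$\upsilon_k=\theta(q^\T\varphi(t_k)-\varphi_0(t_k))$ on the set where the
product is positive. This substitution has Jacobian $|D(t)|\prod_k\theta'$ and
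yields the claim.

In general, approximate $h$ uniformly by functions $h_j$ of the above kind.
Then $\nu_j\to\nu$ uniformly. By convexity, $\nabla\nu_j\to\nabla\nu$ and
$h_j'\to h'$ almost everywhere~\cite[Theorem 24.5]{Rockafellar}. The identity
passes to the limit for bounded continuous $\chi$, and hence holds for all
Borel $\chi\geq0$.
\end{proof}

The decay of $\mu$ is thus governed by
\[
\mathcal I(\epsilon):=\int_{[0,1]^n}w\,\one\{\sigma\leq\epsilon\}\,dt .
\]

\begin{lemma}
\label{lem:kappa}
There is an integer $\kappa\in\{0,\ldots,n-2\}$, depending only on $A$, such
that $\mathcal I(\epsilon)\asymp\epsilon\log^\kappa(1/\epsilon)$. If
$\kappa\geq1$, there is a point of $[0,1)^n$ at which $\Phi$ has rank $n-1$ and
$\nabla D=0$.
\end{lemma}

\begin{proof}
Choose $t_2,\ldots,t_n\in(0,1)$ such that $\varphi(t_2),\ldots,\varphi(t_n)$
are independent. Near the point $(t_2,t_2,t_3,\ldots,t_n)$ we have $w\asymp1$
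and $\sigma\leq C|t_1-t_2|$. Hence $\mathcal I(\epsilon)\geq c\epsilon$.

Adding $\tau$ to all times multiplies $\Phi$ by $e^{-\tau A}$. For bounded
$\tau$, this changes the singular values by bounded factors. Order the times
and subtract the smallest one. Up to constant factors in $\mathcal I$ and in
$\epsilon$, we are left with
\[
\int_S(1-s_d)\,w\,\one\{\sigma\leq\epsilon\}\,ds ,
\]
where $d=n-1$, $S:=\{0\leq s_1\leq\cdots\leq s_d\leq1\}$, and $\Phi$ is
evaluated at $(0,s)$. In the same way, Theorem~\ref{thm:sampling} gives
\begin{equation}
\label{eq:simplex}
\vol\{s\in S:\sigma\leq\epsilon\}\leq C\epsilon\log^{d-1}(1/\epsilon).
\end{equation}

Apply Fact~\ref{fact:resolution} to $D$, to the sum of the squared cofactors of
$\Phi$ (which is $\asymp w^2$), and to the affine functions that define $S$.
Each open orthant of a chart is mapped either into $S$ or into its complement.
On an orthant of the first kind, which we identify with $(0,1)^d$,
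\[
\sigma\asymp y^a,\qquad|\det{\rm J}\psi|\asymp y^\beta,\qquad
(1-s_d)w\asymp y^\rho,
\]
with nonnegative exponents. We have $a_l\leq\beta_l+1$, since otherwise the
left side of~(\ref{eq:simplex}) would be at least
$c\epsilon^{(\beta_l+1)/a_l}$, with an exponent less than $1$.

Call $l$ {\em critical} if $a_l=\beta_l+1$ and $\rho_l=0$. The substitution
$z_l=y_l^{\beta_l+\rho_l+1}$ turns the contribution of the orthant, up to
constants, into the volume of
\[
\Bigl\{z\in(0,1)^d:\prod_lz_l^{\theta_l}\leq\epsilon\Bigr\},
\]
where $\theta_l=1$ for critical $l$ and $0\leq\theta_l<1$ otherwise. If there
is no critical index, this volume is $O(\epsilon)$ by Markov's inequality. If
there are $k\geq1$ critical indices, it is
$\asymp\epsilon\log^{k-1}(1/\epsilon)$. To see this, apply~(\ref{eq:product})
to the critical variables, and note that $z_l^{-\theta_l}$ is integrable for
the others. Summing over the orthants proves the existence of $\kappa$. Any
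other controllable choice of $b$ has the form $P(A)b$ with $P(A)$ invertible,
so $\kappa$ does not depend on $b$.

If $\kappa\geq1$, some orthant has at least two critical indices. Let $y^0$
have its critical coordinates equal to $0$ and the others equal to $1/2$, and
let $s^0:=\psi(y^0)\in S$. At $s^0$ we have $\sigma=0$ and $(1-s_d)w\neq0$. So
$s_d^0<1$ and $\Phi$ has rank $n-1$. In every neighborhood of $s^0$, the set
$\{|D|\leq\epsilon\}$ has volume at least $c\epsilon\log(1/\epsilon)$. This
forces the gradient of $s\mapsto D(0,s)$ to vanish at $s^0$. The remaining
partial derivative vanishes too, because
$\sum_k\partial_kD=-({\rm tr}A)D$.
\end{proof}

\begin{theorem}
\label{thm:order}
If $h$ in~(\ref{eq:cost}) is not affine, then
\[
\mu(\epsilon)\asymp\epsilon^2\log^\kappa(1/\epsilon).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:law} with $\chi(q)=\one\{\|q\|\geq1/\epsilon\}$. Since
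$y$ is bounded, $\|\Phi^{-\T}y\|\geq1/\epsilon$ implies $\sigma\leq C\epsilon$.
Hence $\mu(\epsilon)\leq C\epsilon\,\mathcal I(C\epsilon)$.

For the lower bound, let $\alpha$ be a unit right singular vector of $\Phi$
for $\sigma$, so that $\|\Phi^{-\T}y\|\geq|\alpha^\T y|/\sigma$. Pick $k$ with
$|\alpha_k|\geq n^{-1/2}$. Since $h$ is not affine, there are two intervals on
which the ranges of $h'$ are a positive distance apart. Whatever the other
coordinates of $\upsilon$, we thus have $|\alpha^\T y|\geq c_1$ for
a.e.~$\upsilon_k$ in one of the two intervals, where $c_1>0$ depends only on
$h$ and $n$. Therefore, for $0<c_2<c_1$,
\[
\begin{aligned}
\mu(\epsilon)&\geq c\int w\sigma\,\one\{\sigma\leq c_1\epsilon\}\,dt\\
&\geq c\,c_2\epsilon\,
\bigl(\mathcal I(c_1\epsilon)-\mathcal I(c_2\epsilon)\bigr).
\end{aligned}
\]
Taking $c_2$ small enough and using Lemma~\ref{lem:kappa} completes the proof.
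\end{proof}

\begin{remark}
Time invariance cannot be dropped from Theorem~\ref{thm:upper}. The proof of
Theorem~\ref{thm:law} and the first inequality in the last display also apply
to the minimum-energy problem for $\dot x_1=u$, $\dot x_2=t^ku$. There
$D=t_2^k-t_1^k$ and $w\asymp1$, so $\mu(\epsilon)\geq c\epsilon^{1+2/k}$.
\end{remark}

For $n=2$ we always have $\kappa=0$. To treat $n\geq3$, let $\ell$ be the least
$\tau\in(0,1)$ for which $e^{\tau A}$ is a multiple of the identity, with
$\ell:=1$ if there is none. (The real $\tau$ with that property form a discrete
group, since $A$ itself is not a multiple of the identity.)

\begin{theorem}
\label{thm:zero}
Let $n\geq3$. Then $\kappa=0$ if and only if every switching function changes
sign at most $n-1$ times in $(0,\ell)$. In particular, $\kappa=0$ when all
eigenvalues of $A$ are real.
\end{theorem}

\begin{proof}
The last assertion follows from the first and from the classical bound on the
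number of zeros of real exponential polynomials~\cite{ACFT}.

\smallskip\noindent
{\em Sufficiency.}
We claim that no switching function $g=\gamma^\T\varphi$ has $n$ zeros in
$[0,\ell)$, counted with multiplicity. Suppose one does. Translates of
switching functions are switching functions, so we may assume that these zeros
lie in $(0,\ell)$. We split them by the backward heat flow, a classical device.
The switching function $g_\rho:=\gamma^\T e^{-\rho^2A^2/2}\varphi$ satisfies
\[
g_\rho(z+\rho x)=\sum_{j\geq0}\frac{\rho^j}{j!}\,g^{(j)}(z)\,{\rm He}_j(x),
\]
where the Hermite polynomial ${\rm He}_j$ has $j$ simple real zeros. For small
$\rho>0$, a zero $z$ of multiplicity $j$ thus produces $j$ sign changes of
$g_\rho$ near $z$. This contradicts the hypothesis and proves the claim.

Now suppose that $\kappa\geq1$, and take the point $t$ given by
Lemma~\ref{lem:kappa}. If $\ell<1$, shifting one $t_k$ by $\ell$ multiplies a
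column of $\Phi$ by a nonzero constant. So we may assume that
$t\in[0,\ell)^n$. By the claim, the $t_k$ are not all distinct. Since $\Phi$
has rank $n-1$, exactly two coincide, say $t_1=t_2$. Then
\[
0=\partial_1D=\det[\varphi'(t_2)\ \varphi(t_2)\ \cdots\ \varphi(t_n)].
\]
So some switching function has a double zero at $t_2$ and $n-2$ further zeros,
contrary to the claim.

\smallskip\noindent
{\em Necessity.}
For $2\leq k\leq n-1$, let $\Gamma_k\subset(0,\ell)^k$ be the set of tuples of
distinct times for which $\varphi(t_1),\ldots,\varphi(t_k)$ form a minimal
dependent set. It is semianalytic, hence a countable union of analytic
manifolds~\cite{BM}. We first show that
\begin{equation}
\label{eq:trisecant}
\dim\Gamma_k\leq k-2,
\end{equation}
following the proof of the classical trisecant lemma for curves.

The set $\Gamma_2$ is empty, because $e^{\tau A}b=\lambda b$ implies
$e^{\tau A}=\lambda I$ by controllability. Let $k\geq3$, and suppose that
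$\Gamma_k$ contains a piece of hypersurface. After relabeling, that piece is a
graph $t_k=\theta(t_1,\ldots,t_{k-1})$, on which
$\varphi(\theta)=\sum_{i<k}\alpha_i\varphi(t_i)$ with analytic
$\alpha_i\neq0$. Differentiating in $t_1$ and in $t_2$ shows that
$\varphi'(t_1)$ and $\varphi'(t_2)$ are both multiples of $\varphi'(\theta)$,
modulo the span of the $\varphi(t_i)$. Hence
\[
\varphi'(t_1),\ \varphi'(t_2),\ \varphi(t_1),\ \ldots,\ \varphi(t_{k-1})
\]
are dependent on an open set of times and so, by analyticity, for all times.
Taking divided differences and letting the times coalesce, we find that
$\varphi,\varphi',\ldots,\varphi^{(k)}$ are dependent. As $k\leq n-1$, this
contradicts controllability and proves~(\ref{eq:trisecant}).

Suppose now that $g=\gamma^\T\varphi$ changes sign at least $n$ times in
$(0,\ell)$. This is an open condition on $\gamma$. The $\gamma$ for which $g$
has a multiple zero form a set of dimension at most $1+(n-2)$. Those for which
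$g$ vanishes on a tuple in $\Gamma_k$ form a set of dimension at most
$(k-2)+(n-k+1)$. Both numbers equal $n-1$. After perturbing $\gamma$, we may
therefore assume that $g$ has consecutive simple zeros $z_1<\cdots<z_n$ in
$(0,\ell)$, and that any $n-1$ of the $\varphi(z_i)$ are independent.

On the open simplex $0<t_2<\cdots<t_n<\ell$, define
\[
F_i:=\det[\varphi'(t_i)\ \varphi(t_2)\ \cdots\ \varphi(t_n)],\qquad i=2,3 .
\]
When $t_2,\ldots,t_n$ are chosen among $z_1,\ldots,z_n$, the product $F_2F_3$
is a positive multiple of $g'(t_2)g'(t_3)$. It is thus positive at
$(z_1,z_3,\ldots,z_n)$ and negative at $(z_2,z_3,\ldots,z_n)$. So one of the
$F_i$ takes both signs. Its zero set separates the simplex and hence has
dimension $n-2$. By~(\ref{eq:trisecant}), the tuples for which
$\varphi(t_2),\ldots,\varphi(t_n)$ are dependent form a set of dimension at
most $n-3$. Hence $F_i$ vanishes on a piece of hypersurface, given by $y=0$ in
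local coordinates, on which these vectors are independent.

Put $x:=t_1-t_i$. Near $x=y=0$ we have $w\asymp1$ and $D=xF_i+O(x^2)$, so
$\sigma\leq C|x|(|x|+|y|)$. The region $|x|\leq|y|\leq c$, $|xy|\leq c\epsilon$
then gives $\mathcal I(\epsilon)\geq c\epsilon\log(1/\epsilon)$, i.e.,
$\kappa\geq1$.
\end{proof}

The largest value of $\kappa$ is attained by systems for which a time shift
acts on switching functions as differentiation.

\begin{theorem}
\label{thm:sharp}
For every $n\geq2$, there is a controllable pair $(A,b)$ with $\kappa=n-2$. For
that pair, the minimum-energy problem attains the bound of
Theorem~\ref{thm:upper}.
\end{theorem}

\begin{proof}
The equation $e^z=-z$ has one real root and infinitely many conjugate pairs of
roots. Choose a set of $n$ distinct roots that is closed under conjugation. Let
$A/n$ be the real companion matrix with these eigenvalues, and let $b$ be a
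cyclic vector. Then $e^{A/n}=-A/n$.

For $\tau,s_0,\ldots,s_{n-2}\in(0,1/n)$, choose the times
\[
1-t_1=\tau,\qquad1-t_{j+2}=\tau+j/n+s_j .
\]
Up to the left factor $e^{\tau A}$ and nonzero constant factors in the
columns, $\Phi$ equals
\[
[\,b\ \ e^{s_0A}b\ \ e^{s_1A}Ab\ \ \cdots\ \ e^{s_{n-2}A}A^{n-2}b\,].
\]
At $s=0$ this matrix has rank $n-1$. So, for small $s$, $w\asymp1$ and
$\sigma\asymp|F(s)|$, where $F$ is its determinant. The Taylor coefficient of
$s^a$ in $F$ is a multiple of
\[
\det[\,b\ \ A^{a_0}b\ \ A^{1+a_1}b\ \ \cdots\ \ A^{n-2+a_{n-2}}b\,].
\]
It vanishes unless the integers $j+a_j$ are positive and distinct, which
requires $a_0+\cdots+a_i\geq i+1$ for every $i$.

Substitute $s_j=y_jy_{j+1}\cdots y_{n-2}$, with all $y_i\in(0,c)$. Then
$s^a=\prod_iy_i^{a_0+\cdots+a_i}$, so $|F|\leq C\prod_iy_i^{i+1}$, while
$ds=\prod_iy_i^i\,dy$. Setting $z_i=y_i^{i+1}$ and using~(\ref{eq:product}) in
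$n-1$ variables gives
$\mathcal I(\epsilon)\geq c\epsilon\log^{n-2}(1/\epsilon)$. So $\kappa=n-2$,
and Theorem~\ref{thm:order} gives the last assertion.
\end{proof}

\subsection{Scalar Control, LTI Cost Integrand}
\label{sec:linear}

Finally, let $h(\upsilon)=b_0\upsilon$. In Theorem~\ref{thm:law}, the vector
$q=\Phi^{-\T}y$ no longer depends on $\upsilon$: it is determined by the
condition that $q^\T\varphi$ interpolate $\varphi_0+b_0$ at $t_1,\ldots,t_n$.
We use this to quantify two cases considered in~\cite{TAT}.

\subsubsection{Case of real eigenvalues}

Write the interpolation conditions in terms of divided differences. The
resulting linear system depends continuously on $t\in[0,1]^n$. It is
nonsingular on that closed cube, because no switching function has $n$ real
zeros, counted with multiplicity. Hence $q$ is bounded, so $\nabla\nu$ is
essentially bounded and $\mu(\epsilon)=0$ for small $\epsilon$. Since the graph
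of the subdifferential of $\nu$ is closed, every target in $K$ admits a
multiplier with $p_0=1$ and with $p(1)$ bounded independently of the target.
This recovers the normality result of~\cite{TAT}, with a uniform bound.

\subsubsection{Case of the harmonic oscillator}

Let $A=[0\ \ \omega;-\omega\ \ 0]$ with $\omega>0$, let $\|b\|=1$, and let
$f_0=\upsilon$. With $\tau:=|t_1-t_2|$, we have $|D|=|\sin\omega\tau|$ and
$\|q\|=1/|\cos(\omega\tau/2)|$. Theorem~\ref{thm:law} gives
\[
\begin{aligned}
\mu(\epsilon)&=4\int_0^1(1-\tau)|\sin\omega\tau|\,
\one\{|\cos(\omega\tau/2)|\leq\epsilon\}\,d\tau\\
&=\frac{16\,\epsilon^2}{\omega}
\sum_{\substack{0<k<\omega/\pi\\ k\ {\rm odd}}}
\Bigl(1-\frac{k\pi}{\omega}\Bigr)+O(\epsilon^3).
\end{aligned}
\]
Thus $\mu(\epsilon)$ vanishes for small $\epsilon$ in the range $\omega<\pi$,
where~\cite{TAT} proves normality, and it has order $\epsilon^2$ as soon as
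$\omega>\pi$.

\section{Conclusion}

For LTI steering problems with a polytopic control set and a Lipschitz cost
integrand, the $\epsilon$-abnormal targets occupy a volume of
$O(\epsilon^2\log^{n-2}(1/\epsilon))$, and this bound is attained in every
dimension $n\geq2$. For a scalar control and an integrand $a_0^\T x+h(u)$ with
$h$ convex and Lipschitz, the distribution of the costate over the reachable
set was found explicitly. When $h$ is not affine, the volume has exact order
$\epsilon^2\log^\kappa(1/\epsilon)$, with $\kappa$ independent of the cost. For
$n\geq3$, a logarithm appears exactly when the bound of $n-1$ switchings,
familiar from the case of real eigenvalues, fails on $(0,\ell)$.

We have not determined which values of $\kappa$ strictly between $0$ and $n-2$
occur. That question remains open, as does the case of control sets that are
not polytopes.

\end{document}
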